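# A Short Proof of the LAMDA Data Shift Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep domain adaptation aligns a source and a target distribution on a latent space. The main theorem behind LAMDA (Le et al., 2021) justifies this practice: minimizing the Wasserstein data shift has the same optimal value as minimizing a reconstruction loss under exact latent alignment. Its proof relies on the equivalence of the Monge and Kantorovich problems and on the isomorphism theorem for atomless measures. We give a proof that uses neither. A binary code and a quantile function produce one triple of maps that solves both problems, with value zero. The same lemma shows that, for a continuous ground metric, the two objectives agree at every fixed transformation. The equality therefore also holds when the transformation is confined to a family of neural networks, where the optimal value may be positive.

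## 1. Introduction

Domain adaptation (DA) seeks a predictor for an unlabeled target domain from the labeled data of a source domain. A common strategy is to encode the two domains so that their latent distributions coincide. Le et al. (2021) analyze this strategy through a transformation $T=T^2\circ T^1$ from the target to the source, where $T^1$ maps into a latent space. They measure the *data shift* by a Wasserstein (WS) distance and prove, as their Theorem 4, that

$$
\min_{T^1,T^2} W_{c,p}\big(\mathbb P^s,(T^2\circ T^1)_\#\mathbb P^t\big)
=\min_{T^1,T^2}\ \min_{G^1:\,G^1_\#\mathbb P^s=T^1_\#\mathbb P^t}
\mathbb E_{\mathbb P^s}\big[c\big(x,T^2(G^1(x))\big)^p\big]^{1/p}. \tag{1}
$$

This is the result that their abstract announces and on which their training objective is built.

The original proof first replaces couplings by transport maps, using the Monge–Kantorovich equivalence. It then factors each transport map through the latent space, using the isomorphism theorem, and finally rearranges several nested minima. Most of the difficulty lies in the two quoted theorems.

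In this paper, we prove (1) by writing down a minimizer. The encoder $G^1$ stores a source example in the binary digits of one real number, the decoder $T^2$ reads it back, and $T^1$ matches quantiles on the line. No coupling has to be approximated and no bijection has to be built. The whole argument consists of Lemma 9 and the paragraph that follows it in the supplementary material.

This proof shows that both sides of (1) vanish when the maps are unrestricted. We therefore also prove the stronger identity in which $T^1$ and $T^2$ are fixed (Theorem 6), using only the same lemma and one partition. For completeness, we treat the other three theorems of Le et al. (2021) as well: two have very short proofs, and one is false as stated. Our statements numbered 1, 3, 4 and 8 concern their theorems with the same numbers.

**Related work.** An earlier form of (1), for injective maps, appears in Le et al. (2018). For a fixed decoder, Tolstikhin et al. (2018) express the WS distance as an infimum over *stochastic* encoders. Patrini et al. (2020, Theorem A.1) state the version with deterministic encoders, arguing from the Monge–Kantorovich equivalence and a right inverse of the decoder. Lee et al. (2024, Theorem 2.1) identify an error in that argument and recover the statement for continuous costs and *injective* decoders. For metric costs, our Theorem 6 removes injectivity, since it never inverts the decoder.

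That a perfect aligned autoencoder would have zero loss is noted by Le et al. (2021, Section 2.4) as an ideal scenario, and by Chakraborty & Bartlett (2024, Proposition 6) under an assumption on the data. Our observation is that the hypotheses of (1) always supply one, and that this already proves the theorem.

The tools are classical. Coding a Polish space by real numbers is standard (Kechris, 1995), as is the quantile construction (Kallenberg, 2002). Copying a coupling cell by cell comes from the proofs that transport maps are dense among transport plans (Gangbo, 1999; Ambrosio, 2003; Pratelli, 2007). We carry out that step directly on the latent space.

## 2. Main Theoretical Results

### 2.1. Theoretical setting

The source and target spaces $\mathcal X^s,\mathcal X^t$ are Polish and carry Borel probability measures $\mathbb P^s,\mathbb P^t$. The latent space is $\mathcal Z=\mathbb R^m$ with $m\ge1$. All maps are Borel, and $S_\#\mu$ denotes the push-forward of $\mu$ by $S$.

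Let $p\ge1$ and let $c$ be a Borel metric on $\mathcal X^s$. It need not generate the topology, so $c_{0/1}(x,x')=\mathbf 1_{x\ne x'}$ is allowed. With $\Gamma(\mu,\nu)$ the set of couplings of $\mu$ and $\nu$, put

$$
W_{c,p}(\mu,\nu):=\inf_{\gamma\in\Gamma(\mu,\nu)}\|c\|_{L^p(\gamma)}\in[0,\infty].
$$

Le et al. (2021, supplementary Section 1.2) assume compact Polish spaces, atomless distributions and a lower semicontinuous cost. We do not need compactness, and we state atomlessness where it is used.

Labels appear only in Sections 2.2 and 2.4. For $a\in\{s,t\}$, let $\eta^a(x):=[p^a(y\mid x)]_{y=1}^C$, a point of the probability simplex $\Delta_C$. Given a loss $\ell$, the general loss of a hypothesis $h:\mathcal X^a\to\Delta_C$ is

$$
R^a(h):=\mathbb E_{\mathbb P^a}\sum_y\ell(y,h(x))\,\eta^a_y(x).
$$

Complete proofs follow in the supplementary material.

### 2.2. Gap between the general losses

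The following bound explains why one minimizes the data shift.

**Proposition 1.** *Let $T:\mathcal X^t\to\mathcal X^s$ and $h^t=h^s\circ T$. If $0\le\ell(y,h^s(x))\le M$ for all $x,y$, then*

$$
|R^t(h^t)-R^s(h^s)|\le M\Big(W_{c_{0/1},1}(\mathbb P^s,T_\#\mathbb P^t)+\tfrac12\,\mathbb E_{\mathbb P^t}\|\eta^t-\eta^s\circ T\|_1\Big).
$$

*Remark 2.* This is Theorem 1 of Le et al. (2021) with the label shift term halved. The decomposition in the proof is theirs and goes back to Ben-David et al. (2010). Their proof uses $\ell\ge0$ implicitly, and the next example shows that this condition is needed.

*Example 3.* Theorem 3 of Le et al. (2021) claims that, for a $k$-Lipschitz loss and all $\lambda>0$, the same gap is at most

$$
M\big(\mathbb E_{\mathbb P^t}\|\eta^t-\eta^s\circ T\|_1+2\phi(\lambda)\big)+kC\lambda\,W_{c,p}(\mathbb P^s,T_\#\mathbb P^t).
$$

Here $\phi$ is any decreasing $[0,1]$-valued function such that, under an optimal coupling, the event $\|h^s(x)-h^s(x')\|>\lambda c(x,x')$ has probability at most $\phi(\lambda)$.

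Take both spaces to be $[0,2]$ with the usual metric, $T=\mathrm{id}$, and $\mathbb P^s,\mathbb P^t$ uniform on $[0,1]$ and $[1,2]$. In both domains, let the label be $1$ on $[0,1]$ and $2$ elsewhere. Let $h^s\equiv(1,0)$ and $\ell(y,v)=1-v_y$.

Then $M=k=W_{c,p}=1$, $C=2$, the label shift is $0$, and the gap is $1$. Since $h^s$ is constant, every $\phi$ is admissible. Choosing $\phi\le1/8$ and $\lambda=1/8$ makes the claimed bound at most $1/2$, so the claim fails. With the signed loss $2\ell-1$, whose absolute value is at most $1$, the gap becomes $2$ while $W_{c_{0/1},1}=1$, which justifies Remark 2.

### 2.3. Data shift on the latent space

For $T^1:\mathcal X^t\to\mathcal Z$ and $T^2:\mathcal Z\to\mathcal X^s$, the two objectives in (1) are

$$
\begin{aligned}
\Phi(T^1,T^2)&:=W_{c,p}\big(\mathbb P^s,(T^2\circ T^1)_\#\mathbb P^t\big),\\
\Psi(T^1,T^2)&:=\inf_{G^1:\,G^1_\#\mathbb P^s=T^1_\#\mathbb P^t}\mathbb E_{\mathbb P^s}\big[c\big(x,T^2(G^1(x))\big)^p\big]^{1/p},
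\end{aligned}
$$

with $\inf\emptyset=\infty$. We call an encoder $G^1:\mathcal X^s\to\mathcal Z$ *feasible* if it satisfies the constraint. The main theorem reads as follows.

**Theorem 4.** *If $\mathbb P^t$ is atomless, then*

$$
\min_{T^1,T^2}\Phi(T^1,T^2)=\min_{T^1,T^2}\Psi(T^1,T^2).
$$

*Moreover, a single triple $(T^1,T^2,G^1)$ attains both sides of (1), and the common value is zero.*

*Remark 5.* We comment on the scope of the theorem.

- The original argument applies the isomorphism theorem to $T^1_\#\mathbb P^t$ and $(T^2\circ T^1)_\#\mathbb P^t$, so it needs these measures to be atomless too. We impose no condition on them or on $\mathbb P^s$.
- The proof uses only $c\ge0$ and $c(x,x)=0$, and it works for every $p>0$. Section B.3 extends the equality of infima to costs that do not vanish on the diagonal.
- The maps we construct are in general discontinuous. Restricted families of transformations are covered by the next theorem.

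**Theorem 6.** *If $\mathbb P^s$ is atomless and the metric $c$ is continuous, then*

$$
\Phi(T^1,T^2)=\Psi(T^1,T^2)\qquad\text{for every pair }(T^1,T^2).
$$

*Hence, over any family of pairs, the two objectives have the same infimum and the same minimizers.*

*Remark 7.* The encoder in $\Psi$ ranges over all feasible Borel maps, as in (1). Two examples mark the limits of Theorem 6.

- *For a fixed pair, the infimum over $G^1$ need not be attained.* Let $\mathcal X^s=\mathbb R$ with $\mathbb P^s$ uniform on $[0,1]$, let $T^1_\#\mathbb P^t$ be uniform on $[0,1]^2$, and let $T^2$ be the first coordinate. Then $\Phi=0$. An encoder with zero loss has the form $x\mapsto(x,g(x))$ almost surely. Its law lives on a graph, which has area zero, so it is not feasible.
- *Continuity cannot be weakened to lower semicontinuity.* On $[0,2]$, take $c=c_{0/1}$, $p=1$, $T^2\circ T^1=\mathrm{id}$, and $\mathbb P^s,\mathbb P^t$ uniform on $[0,1]$ and $[0,2]$. Sending $x$ to $x$ or $x+1$ with equal probability gives $\Phi\le1/2$. If $L_\#\mathbb P^s=\mathbb P^t$, the set $E\subset[0,1]$ of fixed points of $L$ satisfies $\mathbb P^s(E)\le\mathbb P^t(E)=\mathbb P^s(E)/2$, so it is null. Taking $L=T^2\circ G^1$ gives $\Psi=1$.

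The second example also shows that the Monge–Kantorovich equivalence fails for $c_{0/1}$. Thus the original proof of (1) does not reach the cost that appears in Proposition 1, whereas our proof of Theorem 4 does.

### 2.4. Label shift on the latent space

Let $\mathcal H^a$ be a family of classifiers $\mathcal Z\to\Delta_C$, and assume that $\tilde c(z,z'):=\sup_{\mathcal A\in\mathcal H^a}\|\mathcal A(z)-\mathcal A(z')\|_1$ is Borel. For $b\in\{s,t\}$, write $\pi^b:=\mathbb E_{\mathbb P^b}\eta^b$ for the label marginal and $R_1^b(h):=\mathbb E_{\mathbb P^b}\|\eta^b-h\|_1$.

**Proposition 8.** *Let $\mathcal A\in\mathcal H^a$, $G^1:\mathcal X^s\to\mathcal Z$ and $T^1,L:\mathcal X^t\to\mathcal Z$. With $h^s=\mathcal A\circ G^1$ and $h^t=\mathcal A\circ L$,*

$$
\|\pi^s-\pi^t\|_1\le R_1^s(h^s)+R_1^t(h^t)+W_{\tilde c,p}(G^1_\#\mathbb P^s,T^1_\#\mathbb P^t)+W_{\tilde c,p}(T^1_\#\mathbb P^t,L_\#\mathbb P^t).
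$$

The choices $L=T^1$ and $L=G^1\circ T$ give the two parts of Theorem 8 of Le et al. (2021). We follow their triangle inequality, but comparing means directly makes their gluing lemma unnecessary.

## 3. Conclusion

The data shift theorem of LAMDA follows from a binary code and a quantile function. With unrestricted maps, exact alignment and exact reconstruction are always achievable, by a construction that never sees a label. For a continuous metric, one additional partition shows that the two objectives agree at each transformation, which is the form relevant to a fixed network architecture.

---

# Supplementary Material

## A. Related Background

Both data shift theorems rest on one classical lemma, which we prove in full.

**Lemma 9.** *Let $\mathcal X,\mathcal X'$ be nonempty Polish spaces.*

*i) There are Borel maps $e:\mathcal X\to\mathbb R$ and $r:\mathbb R\to\mathcal X$ with $r\circ e=\mathrm{id}$.*

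*ii) If $\mu$ on $\mathcal X$ and $\nu$ on $\mathcal X'$ are finite Borel measures of equal mass and $\mu$ is atomless, then $S_\#\mu=\nu$ for some Borel map $S$.*

*Proof.* i) Fix a compatible complete metric $d$ and a dense sequence $(a_k)_{k\ge1}$. Let $k_n(x)$ be the least $k$ with $d(x,a_k)<1/n$. Each $k_n$ is Borel, and hence so is

$$
e(x):=\sum_{n\ge1}2^{-(k_1(x)+\dots+k_n(x))}.
$$

Every $z\in(0,1]$ has exactly one binary expansion with infinitely many ones. Write the positions of those ones as $j_1(z),\ j_1(z)+j_2(z),\dots$, so that each $j_n$ is a Borel function. Put $r(z):=\lim_n a_{j_n(z)}$ when $z\in(0,1]$ and this sequence is Cauchy, which is a Borel condition, and $r(z):=a_1$ otherwise. Then $r$ is Borel. Since $j_n(e(x))=k_n(x)$, we have $r(e(x))=x$.

ii) Zero mass is trivial, so normalize both masses to one. Take $(e,r)$ for $\mathcal X$ and $(e',r')$ for $\mathcal X'$ from i), and let $F$ and $H$ be the distribution functions of $e_\#\mu$ and $e'_\#\nu$. Since $e$ is injective and $\mu$ is atomless, $F$ is continuous. Hence $F\circ e$ is uniform on $[0,1]$ under $\mu$.

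Define $Q(u):=\inf\{z:H(z)\ge u\}$ for $0<u<1$, and $Q(0)=Q(1)=0$. For $0<u<1$, we have $Q(u)\le z$ exactly when $u\le H(z)$, so $Q$ sends the uniform law to $e'_\#\nu$. Therefore $S:=r'\circ Q\circ F\circ e$ sends $\mu$ to $r'_\#e'_\#\nu=\nu$. $\square$

## B. Theoretical Results

### B.1. Data shift: the main theorem

*Proof of Theorem 4.* Take $(e,r)$ for $\mathcal X^s$ from Lemma 9 i), and set

$$
G^1(x):=(e(x),0,\dots,0),\qquad T^2(z):=r(z_1).
$$

By Lemma 9 ii), choose $T^1$ with $T^1_\#\mathbb P^t=G^1_\#\mathbb P^s$. Then $G^1$ is feasible and $T^2\circ G^1=\mathrm{id}$, so the reconstruction loss is zero. Also

$$
(T^2\circ T^1)_\#\mathbb P^t=(T^2\circ G^1)_\#\mathbb P^s=\mathbb P^s,
$$

so the WS distance is zero. Both objectives are nonnegative, so this triple minimizes both. $\square$

### B.2. Data shift: a fixed transformation

*Proof of Theorem 6.* Put $\nu:=T^1_\#\mathbb P^t$. If $G^1$ is feasible, the law of $(x,T^2(G^1(x)))$ under $\mathbb P^s$ is a coupling of $\mathbb P^s$ and $T^2_\#\nu$. Hence $\Phi\le\Psi$.

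Conversely, fix $\gamma\in\Gamma(\mathbb P^s,T^2_\#\nu)$ and $\varepsilon>0$. Let $(a_i)$ be dense in $\mathcal X^s$, and let $A_i$ be the set of $x$ for which $i$ is the least index with $c(x,a_i)<\varepsilon$. By continuity of $c$, these sets form a Borel partition of $\mathcal X^s$. The sets $B_j:=(T^2)^{-1}(A_j)$ then partition $\mathcal Z$.

The numbers $\gamma_{ij}:=\gamma(A_i\times A_j)$ have row sums $\mathbb P^s(A_i)$ and column sums $\nu(B_j)$. Consequently, the measures

$$
\nu_i:=\sum_{j:\,\nu(B_j)>0}\gamma_{ij}\,\nu(\,\cdot\mid B_j)
$$

satisfy

$$
\nu_i(B_j)=\gamma_{ij},\qquad \nu_i(\mathcal Z)=\mathbb P^s(A_i),\qquad \sum_i\nu_i=\nu .
$$

Using Lemma 9 ii), define $G^1$ on each $A_i$ so that it sends $\mathbb P^s(\,\cdot\cap A_i)$ to $\nu_i$. Then $G^1_\#\mathbb P^s=\nu$, so $G^1$ is feasible. The law $\gamma'$ of $(x,T^2(G^1(x)))$ satisfies

$$
\gamma'(A_i\times A_j)=\nu_i(B_j)=\gamma(A_i\times A_j).
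$$

Let $\bar c$ equal $c(a_i,a_j)$ on $A_i\times A_j$. It has the same distribution under $\gamma$ and $\gamma'$, and $|c-\bar c|\le2\varepsilon$ by the triangle inequality. Minkowski's inequality gives

$$
\Psi\le\|c\|_{L^p(\gamma')}\le\|\bar c\|_{L^p(\gamma')}+2\varepsilon=\|\bar c\|_{L^p(\gamma)}+2\varepsilon\le\|c\|_{L^p(\gamma)}+4\varepsilon .
$$

Letting $\varepsilon\to0$ and taking the infimum over $\gamma$ yields $\Psi\le\Phi$. $\square$

### B.3. Data shift: costs that are not metrics

This extension is not used in either proof above. Let $\mathbb P^t$ be atomless, let $p>0$, and let $c\ge0$ be any Borel cost. We show that $\inf\Phi=\inf\Psi$.

The inequality $\Phi\le\Psi$ holds as in Section B.2. For the converse, let $\gamma$ be any probability measure on $\mathcal X^s\times\mathcal X^s$ with first marginal $\mathbb P^s$. We use the standard representation of a conditional law (Kallenberg, 2002, Theorem 6.3 and Lemma 3.22): there is a Borel map $f:\mathcal X^s\times[0,1]\to\mathcal X^s$ such that $(x,f(x,u))\sim\gamma$ when $x\sim\mathbb P^s$ and $u$ is independent and uniform.

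By Tonelli's theorem, some $u_0$ satisfies $\mathbb E_{\mathbb P^s}[c(x,f(x,u_0))^p]\le\mathbb E_\gamma[c^p]$. In the triple of Section B.1, replace $T^2$ by $z\mapsto f(T^2(z),u_0)$. The encoder stays feasible, so $\inf\Psi\le\mathbb E_\gamma[c^p]^{1/p}$. Taking the infimum over $\gamma$ gives $\inf\Psi\le\inf\Phi$. $\square$

### B.4. Gap between the general losses

*Proof of Proposition 1.* Put $g(x):=\sum_y\ell(y,h^s(x))\,\eta^s_y(x)\in[0,M]$. For any $\gamma\in\Gamma(\mathbb P^s,T_\#\mathbb P^t)$,

$$
R^t(h^t)-R^s(h^s)=\mathbb E_{(x,x')\sim\gamma}[g(x')-g(x)]+\mathbb E_{\mathbb P^t}\sum_y\Big(\ell(y,h^t(x))-\frac M2\Big)\big(\eta^t_y(x)-\eta^s_y(T(x))\big).
$$

The constant $M/2$ contributes nothing because both probability vectors sum to one. In absolute value, the first term is at most $M\gamma(x\ne x')$ and the second is at most $\frac M2\mathbb E_{\mathbb P^t}\|\eta^t-\eta^s\circ T\|_1$. Take the infimum over $\gamma$. $\square$

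### B.5. Label shift on the latent space

*Proof of Proposition 8.* For probability measures $\mu,\nu$ on $\mathcal Z$ and any $\gamma\in\Gamma(\mu,\nu)$, Jensen's inequality gives

$$
\|\mathbb E_\mu\mathcal A-\mathbb E_\nu\mathcal A\|_1\le\mathbb E_\gamma\|\mathcal A(z)-\mathcal A(z')\|_1\le\|\tilde c\|_{L^p(\gamma)}.
$$

So the left side is at most $W_{\tilde c,p}(\mu,\nu)$. Jensen's inequality also gives $\|\pi^b-\mathbb E_{\mathbb P^b}h^b\|_1\le R_1^b(h^b)$ for $b\in\{s,t\}$. The claim is now the triangle inequality along the five points

$$
\pi^s,\qquad \mathbb E_{G^1_\#\mathbb P^s}\mathcal A,\qquad \mathbb E_{T^1_\#\mathbb P^t}\mathcal A,\qquad \mathbb E_{L_\#\mathbb P^t}\mathcal A,\qquad \pi^t. \qquad\square
$$
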